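# Non-negative Matrix Factorization under Heavy Noise in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A=BC+N$ be a $d\times n$ matrix, where $B$ ($d\times k$) and $C$ are non-negative, the columns of $B$ sum to 1, and those of $C$ sum to at most 1. We take *heavy noise* to mean only that $\|N\|_{\infty\to1}\le\eta n$, and we assume that each basis vector has $wn$ pure records. Nothing else is assumed about $B$ or $C$. We give a randomized algorithm which reads the columns once, in any order fixed in advance, and stores $d\cdot\mathrm{poly}(k,1/\eta,\log nd)$ real numbers. It recovers the convex hull of the origin and the basis vectors to $l_1$ Hausdorff distance $O((\eta/w)\log^3(nd/\eta))$. If the basis vectors are sufficiently separated relative to this error, each of them is recovered. For $\eta\le w\le 1/2$, error of order $\eta/w$ is unavoidable even with unlimited resources. We also show that a one-pass algorithm with $d^{1.99}$ bits must lose a further factor $\Omega(\sqrt{\log d/\log\log d})$ in the worst case, already for $k=2$. Heavy noise can dominate polynomially many singular directions, so the problem is not solved by streaming PCA. Our algorithm learns a rescaling of the rows and columns during the same pass in which it extracts the signal.

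## 1. Introduction

In noisy NMF we observe $A=BC+N$ and wish to find the $k$ columns of $B$, the *basis vectors*, to small $l_1$ error. The columns of $A$ are called *records*. The first provable algorithms (Arora et al., 2012) needed every record to be nearly noiseless. Bhattacharyya et al. (2016) observed that this fails in the main applications. They proposed the heavy noise model, which constrains only averages:

$$\Big\|\sum_{t\in S}N_{\cdot,t}\Big\|_1\le\varepsilon|S|\quad\text{for all }S\subseteq[n]\text{ with }|S|\ge\varepsilon n.\tag{1}$$

Their algorithm TSVDNMF requires dominant features in $B$, a dominant basis vector in every record, and nearly pure records. It needs the whole matrix, and they identify its SVD as the computational bottleneck.

Later work recast the problem as finding a latent polytope (Bhattacharyya & Kannan, 2020; Bhattacharyya et al., 2024). Bakshi et al. (2021) obtained input-sparsity time when the Frobenius tail of $A$ is small. These papers bound $N$ in spectral norm, measure error in $l_2$, lose factors polynomial in $k$, and access the data repeatedly.

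One-pass low-rank approximation is well understood in Frobenius norm (Ghashami et al., 2016; Wang et al., 2026), but that guarantee is too weak under heavy noise. The closest result to ours is due to Price & Xun (2024). They find the top eigenvector of an adversarial stream in nearly linear memory, provided that the top two eigenvalues differ by a polylogarithmic factor (see also Kacham & Woodruff, 2024). This concerns one direction and spectrally small noise. Under (1), even an exact SVD may spend its first $\Omega(\sqrt d)$ directions on noise.

A heavily corrupted record is informative only when averaged with the right companions, and in a stream we learn who they are after the record is gone. It is therefore unclear whether any small summary can suffice.

**Problem Definition:** The columns of $A=BC+N$ arrive once, in arbitrary order, and $N$ is heavy noise. Recover $B$ in $l_1$ using memory nearly linear in $d$ and polylogarithmic in $n$.

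**Contributions:** Throughout, $\|N\|_{\infty\to1}\le\eta n$ and each basis vector has $wn$ pure records. Nearly pure records are also allowed, at an additive cost in the error.

- **Recovery in one pass.** ONEPASSNMF finds the polytope spanned by the origin and the basis vectors to error $O((\eta/w)\log^3(nd/\eta))$, storing $d\cdot\mathrm{poly}(k,1/\eta,\log nd)$ reals (Theorem 1). Apart from the logarithmic factor, this is the best error possible offline. It needs no dominance, separability or rank assumption. To our knowledge, no one-pass algorithm with subquadratic memory was known for heavy noise, even for $k=2$.

- **Low-rank approximation under cut-norm noise.** The main step discards a small fraction of the records and approximates the rest by a low-rank matrix, with error controlled by $\|N\|_{\infty\to1}$ (Theorem 2). Offline, the standard tool for this norm is a semidefinite program on the whole matrix. We replace it by a logarithmic number of adaptive filters, all running in the same pass.

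- **A logarithmic loss is necessary.** For $k=2$ and $w=1/10$, guaranteeing error $O(\eta)$ in one pass takes $\Omega(d^2)$ bits. With $d^{1.99}$ bits, the ratio of error to $\eta$ can be forced up to $\Omega(\sqrt{\log d/\log\log d})$ (Theorem 3).

## 2. Heavy noise need not be spectrally small

We write $|x|$ for Euclidean length, $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\|M\|_{\infty\to1}=\max_{x\in[-1,1]^n}\|Mx\|_1$. The last is within a factor 4 of the cut norm (Alon & Naor, 2006).

**Lemma 1.** *If (1) holds with $\varepsilon\le1/2$, then $\|N\|_{\infty\to1}\le3\varepsilon n$. If $\|N\|_{\infty\to1}\le\varepsilon^2n$, then (1) holds.*

*Proof.* Every sign vector is $\pm(2\cdot\mathbf 1_S-\mathbf 1_{[n]})$ for some $S$ with $|S|\ge n/2$, which gives the first claim. The second follows from $\varepsilon^2n\le\varepsilon|S|$. □

The first two examples below show why existing summaries do not apply. In both, $n=d$ and the entries of $B$ are $O(1/d)$, so that $\|BC\|_F=O(1)$.

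**Gaussian Noise:** Independent entries of standard deviation $\eta/(3\sqrt d)$ give $\|N\|_{\infty\to1}\le\eta n$ with high probability, while $\|N\|_F^2=\Theta(\eta^2d)$. A Frobenius guarantee sees the signal only at relative accuracy $O(1/(\eta^2d))$, which takes quadratic memory for constant $\eta$.

**Hidden Spikes:** Let every entry of $N$ be $\pm\eta/\sqrt d$, and fix a large constant $a$. Choose $\eta^2\sqrt d/a^2$ disjoint diagonal blocks of side $a\sqrt d/\eta$, give each a rank-one sign pattern, and choose the other signs at random. Then $\|N\|_{\infty\to1}=O(\eta n)$. Yet each block contributes a singular value near $a$, which exceeds those of $BC$. All rows and columns of $N$ have the same length, so their lengths do not reveal the blocks.

**Bounded Records:** If $\sum_{i,t}|A_{it}|=O(n)$, as for word frequencies, sampling entries already gives a small approximation in cut norm. The difficult case, illustrated by the two examples, is when the noise in a record is far larger than its signal.

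## 3. The model

We index features by $i$, basis vectors by $l$, and records by their arrival time $t$. As in Bhattacharyya et al. (2016), $B,C\ge0$, each column of $B$ sums to 1, and each column of $C$ sums to at most 1. All noiseless records then lie in

$$K=\mathrm{conv}\{0,B_{\cdot,1},\dots,B_{\cdot,k}\}.$$

We make two assumptions, with $\eta,w\in(0,1]$.

**A1. Heavy Noise:** $\|N\|_{\infty\to1}\le\eta n$.

**A2. Nearly Pure Records:** For each $l$, at least $wn$ records $t$ satisfy $\|(BC)_{\cdot,t}-B_{\cdot,l}\|_1\le\beta$.

The algorithm knows $n,k,\eta,w,\beta$. The matrix, including the order of its columns, is fixed before the algorithm draws its random numbers. Distances between sets are Hausdorff distances in $l_1$.

**Remark 1.** *With unlimited resources, the hull of the origin and all averages of $\lceil wn\rceil$ records is within $\beta+\eta/w$ of $K$. The term $\eta/w$ is necessary when $\eta\le w\le1/2$. Let $wn$ records equal $e_1$ and the rest equal $e_2$. Under A1 and A2, the first basis vector can be either $e_1$ or $e_1+\frac{\eta}{2w}(e_3-e_1)$.*

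## 4. ONEPASSNMF: a streaming algorithm for NMF

**Constants.** Pad the stream with zero columns so that $n$ is a power of 2; this at most halves $w$. For a large absolute constant $c_0$, set

$$h=\lceil\log_2(2nd/\eta)\rceil,\quad r=\lceil3k^2/\eta^4\rceil,\quad\ell=4hr+1,\quad\delta=\frac w{4h},\quad\varepsilon=\beta+\frac{c_0h^3\eta}{w}.$$

We assume $\varepsilon\le1$, since otherwise we may return the origin. The sample sizes $n'$ and $d'$ are sufficiently large polynomials in $kh/\eta$, chosen in that order. Put $q=wn'/4$.

**ONEPASSNMF. Input:** the columns of $A$. **Output:** points whose convex hull approximates $K$.

1. **Filter:** Run layers $1,\dots,h$ of Section 4.1 together on the stream. Layer $j$ produces, row by row, a diagonal 0/1 matrix $E_j$ and a lower triangular matrix $R_j$. Write $E=E_h$ and
$$F=(I-R_h)E_h\cdots(I-R_1)E_1.$$
Record $t$ is *dropped* if $E_{tt}=0$.

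2. **Compress:** During the same pass, compute the rows $Y_t$ of $Y=FG_0$, where $G_0$ is $n\times\ell$ standard Gaussian. (If $n<\ell$, take $Y=E=I$ instead.) Accumulate $Z=AEY$ and $Y^TY$. Keep $Y_t$ only at $n'$ independent uniform positions, drawn in advance. Define $\hat A=Z(Y^TY)^+Y^T$.

3. **Sample:** After the pass, compute $\hat A_{\cdot,t}$ at those positions. Discard $t$ if it was dropped or if $\|\hat A_{\cdot,t}\|_1>1+16\ell/w$. Let $J$ be the remaining multiset and $H=\hat A_{\cdot,J}$. (If $H=0$, return the origin.) Draw $d'$ rows independently, with probabilities $p_i\propto\|H_{i,\cdot}\|_1$. Let $\Theta$ be the $d'\times d$ matrix which selects them and divides row $i$ by $d'p_i$.

4. **Find the Polytope:** Let $\mathcal W=\{x\in[0,1/q]^J:\sum_tx_t\le1\}$. For a matrix $M$, define the convex function
$$\Psi^*(M)=\max\Big\{\sum_{i,t}M_{it}\langle u_i,x_t\rangle-\varepsilon\sum_t|x_t|^2:\ u_i,x_t\text{ vectors of length at most }1\Big\}.$$
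Find $P$ ($d'\times|J|$) and $W$ ($|J|\times|J|$, with columns in $\mathcal W$) such that
$$\|P_{\cdot,t}-\Theta HW_{\cdot,t}\|_1\le13\varepsilon\ \ \text{for all }t,\qquad\Psi^*\big(\tfrac12(\Theta H-P)\big)\le11\varepsilon q.\tag{2}$$
Return the origin and the columns of $HW$.

### 4.1. Filtering Procedure

**Virtual vectors.** The layers manipulate row vectors in $\mathbb R^n$ without storing them. Each layer owns three independent $n\times L$ matrices $G_1,G_2,G_3$ with i.i.d. $\mathcal N(0,1/L)$ entries, where $L$ is a large constant times $rh$. A *virtual vector* $x$ is represented by its products $xG$ with all $3h$ of these matrices. Every virtual vector is built by linear combinations from $e_1,e_2,\dots$, and $e_t$ first appears at time $t$. Row $t$ of each $G$ can therefore be drawn at time $t$ and then forgotten.

**Variation.** A *path* is a sequence of vectors $z(0)=0,z(1),\dots,z(n)$. For a dyadic interval $I=(s,t]$, put $\Delta_Iz=z(t)-z(s)$. Define

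$$V_t(z)^2=\sum_{\text{dyadic }I\subseteq(0,t]}|\Delta_Iz|^2,\qquad V(z)=V_n(z).$$

**DEFLATE($G$).** This subroutine receives virtual vectors $x_1,x_2,\dots$. It keeps a list $\mathcal L$, initially empty, and an $L\times L$ matrix $Q$, initially zero. At time $t$:

(a) Subtract from $x_t$ a combination of $\mathcal L$ so that the result $\tilde x$ has $\tilde xG$ orthogonal to $\mathcal LG$. Let $\phi=\tilde xG/|\tilde xG|$, or $\phi=0$ if $\tilde xG=0$.

(b) If $\phi Q\phi^T>n/r$, append $x_t$ to $\mathcal L$ and output $\tilde x_t=0$, $\phi_t=0$.

(c) Otherwise output $\tilde x_t=\tilde x$, $\phi_t=\phi$, and add $\phi^T\phi$ to $Q$.

**Layer $j$.** The layer receives the virtual rows $X_t$ of an $n\times n$ matrix $X$ and passes the rows of a matrix $X'$ to the next layer. Layer 1 receives $X=I$. Set

$$\mu=2^{1-j}\sqrt n,\qquad m=\frac{\mu}{\sqrt{\delta n}},\qquad\omega=\frac{m\delta}{10^5h^2\eta}.$$

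1. **Prune:** Drop $t$ if $|X_tG_1|>2m$. Let $E_j$ mark the records not dropped in layers $1,\dots,j$. In the remaining steps, $X$ stands for $E_jX$ and $A$ for $AE_j$.

2. **Deflate:** Apply DEFLATE($G_2$) to the rows of $X$, obtaining $\tilde X$.

3. **Weight the Features:** Let $z_i(t)=\sum_{s\le t}A_{is}\tilde X_s$ and
$$D_i(t)=\frac1\omega\sqrt{(\eta mn/d)^2+4V_t(z_iG_2)^2}.$$
Put $g_i(t)=z_i(t)/D_i(t)$ and $O_t=\sum_iA_{it}g_i(t)$.

4. **Weight the Records:** Apply DEFLATE($G_3$) to the rows $O_t$, obtaining $\tilde O$. Let $\lambda_t=1+|\tilde O_tG_3|/m$ and $\Lambda=\mathrm{diag}(\lambda_t)$.

5. **Solve:** Let $U$ be lower triangular, with $U_{ts}=\sum_iA_{it}A_{is}/D_i(t)$ for $s\le t$. Set
$$R_j=(\Lambda+U)^{-1},\qquad X'=R_j\big((\Lambda-I)\tilde X+\tilde O\big).$$

**Remark 2.** *The matrix $R_j$ is never formed. To compute $y=R_jx$ as $x$ arrives, keep the $d$ sums $\zeta_i(t)=\sum_{s\le t}A_{is}y_s$ and use*

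$$y_t=\frac{x_t-\sum_iA_{it}\zeta_i(t-1)/D_i(t)}{\lambda_t+\sum_iA_{it}^2/D_i(t)}.\tag{3}$$

*Each layer thus holds $O(dh+r)$ virtual vectors, including those needed to update $V_t$.*

**Theorem 1.** *Under A1 and A2, with probability at least $0.9$, ONEPASSNMF returns $\mathrm{poly}(kh/\eta)$ points whose convex hull is within*

$$50\varepsilon=O\Big(\beta+\frac\eta w\log^3\frac{2nd}\eta\Big)$$

*of $K$. It makes one pass. In exact real arithmetic, it stores $d\cdot\mathrm{poly}(kh/\eta)$ numbers and takes time $nd\cdot\mathrm{poly}(kh/\eta)$.*

A basis vector inside the hull of the others cannot be identified, so recovering the individual columns requires separation.

**Corollary 1.** *Suppose also that each $B_{\cdot,l}$ is at $l_1$ distance at least $\alpha$ from the hull of the origin and the other basis vectors. If $\varepsilon\le c\alpha^3$ for a small absolute constant $c$, then polynomial-time processing of the output recovers every basis vector to $l_1$ error $O(\varepsilon/\alpha^2)$, up to permutation.*

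All remaining proofs are in the Supplement.

**Intuition for the algorithm.** Recursion (3) is an online least-squares learner. It tries to predict a label $x_t$ from record $t$, and $I-R_j$ maps labels to fitted values. Labels $\langle s,A_{\cdot,t}\rangle$ with $s\in[-1,1]^d$ are fitted well, and these are the labels that determine $l_1$ norms. Moreover, $I-R_j$ is a contraction for any increasing weights, so the errors of successive layers only add.

We also want the learner to fit almost nothing else. The matrix $X$ describes what has passed through the earlier layers, apart from a low-rank part. Step 3 slows the learner on features which respond strongly to $X$, and Step 4 does the same for records. Grothendieck's inequality shows that a small total weight suffices to halve $\|X\|_F$. After $h$ layers, $F$ is almost of low rank and still nearly preserves the labels we need.

**Discussion:** Several ingredients have a history. Stability of least-squares filters is classical (Hassibi et al., 1996), and the feature weights resemble those of AdaGrad (Duchi et al., 2011). Dyadic variation comes from the Rademacher–Menshov argument, which Price & Xun (2024) also use. DEFLATE is a variant of online PCA (Karnin & Liberty, 2015). Program (2) combines subset smoothing (Bhattacharyya & Kannan, 2020) with the reconstruction of points from capped averages (Steinhardt et al., 2018).

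The new component is the layer. Its weights are computed from its input rather than from its own output, and the record weights do not alter the paths $z_i$. As a result, each Gaussian matrix measures only subspaces from a small collection that is independent of it. This is what lets a short sketch support a separate adaptive decision for every feature and every record.

### 4.2. Low-rank approximation under heavy noise

The guarantee for the pass itself does not use pure records.

**Theorem 2.** *Assume A1 and let $w\in(0,1]$. With probability at least $0.98$, Steps 1 and 2 of ONEPASSNMF drop at most $wn/4$ records, and the matrix $\hat A$, of rank at most $\ell$, satisfies*

$$\|(AE-\hat A)x\|_1\le O\big(h^3\eta\sqrt{n/w}\big)\,|x|\qquad\text{for all }x\in\mathbb R^n.$$

## 5. A memory lower bound

Here memory is measured in bits. The algorithm has unlimited time and free randomness, and its output is a function of its final state and its random bits.

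**Theorem 3.** *There are absolute constants $c_1,T_0$ with the following property. For integers $T\ge T_0$ and $d\ge T^{5T}$, there is a distribution on instances with $k=2$ and $n\le d$ such that:*

- *With probability at least $0.9$, A1 and A2 hold with $\beta=0$, $w=1/10$ and $\eta=c_1/\sqrt{T\ln T}$.*
- *Every one-pass algorithm with at most $d^2/T^{5T}$ bits outputs, with probability at least $0.9$, a set at distance at least $\eta\sqrt T/(20c_1)$ from $K$.*

Constant $T$ shows that matching Remark 1 within any constant factor takes $\Omega(d^2)$ bits. Taking the largest $T$ with $T^{5T}\le d^{0.01}$ gives the factor $\Omega(\sqrt{\log d/\log\log d})$ for $d^{1.99}$ bits.

## 6. Conclusion

Nearly pure records suffice to recover the polytope of basis vectors under heavy noise in one pass. For fixed $k$ and $\eta$ the memory is nearly linear in $d$, and the error is within a polylogarithmic factor of the offline optimum. Some such factor is necessary.

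The correct power of the logarithm lies between $1/2$ and $3$ and remains open. The polynomials in $k/\eta$ are large, and we make no claim of practical efficiency. Our upper bound counts real numbers while the lower bound counts bits; we have not carried out a finite-precision analysis.

# Supplement

We use Grothendieck's inequality (see Alon & Naor, 2006) in the following form. For a real matrix $M$ and vectors $x_t$ of length at most 1,

$$\sum_i\Big|\sum_tM_{it}x_t\Big|\le2\|M\|_{\infty\to1}.\tag{4}$$

## A. Proof of Theorem 2

If $n<\ell$, then $\hat A=A$ and there is nothing to prove. So assume $n\ge\ell>r$. Dyadic intervals have at most $h$ distinct lengths, and each $(0,t]$ is a disjoint union of at most $h$ of them.

### A.1. Deterministic lemmas

**Lemma 2 (Stability).** *Let each $D_i(t)$ be positive and nondecreasing in $t$, let $\lambda_t\ge1$, and put $\bar D=\sum_iD_i(n)$. Then $R=(\Lambda+U)^{-1}$ satisfies:*

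*(a) $|Rx|\le|\Lambda^{-1/2}x|$ for all $x$;*

*(b) $\|I-R\|_2\le1$;*

*(c) $|RA^Ts|^2\le\bar D/2$ for all $s\in[-1,1]^d$.*

*Proof.* The matrix $\Lambda+U$ is triangular with positive diagonal, hence invertible. Let $y=Rx$, with $\zeta_i$ as in Remark 2. Then

$$\langle y,Uy\rangle=\sum_{i,t}\frac{(\zeta_i(t)-\zeta_i(t-1))\,\zeta_i(t)}{D_i(t)}\ge\sum_{i,t}\frac{\zeta_i(t)^2-\zeta_i(t-1)^2}{2D_i(t)}\ge\sum_i\frac{\zeta_i(n)^2}{2D_i(n)}.$$

The last step is summation by parts, using monotonicity of $D_i$. By Cauchy–Schwarz,

$$\langle y,x\rangle\ge|\Lambda^{1/2}y|^2+\frac{\|Ay\|_1^2}{2\bar D}.$$

This gives $|y|\le|\Lambda^{1/2}y|\le|\Lambda^{-1/2}x|$, which is (a). It also gives $|x-y|^2\le|x|^2-|y|^2$, which is (b). For $x=A^Ts$ we have $\langle y,x\rangle\le\|Ay\|_1$. Hence $|y|^2\le\|Ay\|_1-\|Ay\|_1^2/(2\bar D)\le\bar D/2$. □

**Lemma 3 (Deflation).** *For any input and any $G$, DEFLATE($G$) has these properties:*

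*(a) $\mathcal L$ has fewer than $r$ members, and $x_t-\tilde x_t\in\mathrm{span}\,\mathcal L$.*

*(b) $\tilde x_tG=a_t\phi_t$, where $a_t=|\tilde x_tG|=\langle\phi_t,x_tG\rangle$.*

*(c) The matrix $\Phi$ with rows $\phi_t$ has $\|\Phi\|_2^2\le\eta^2n/k$.*

*Proof.* The vectors $\phi$ which trigger an addition to $\mathcal L$ are orthonormal. Each satisfies $\phi Q\phi^T>n/r$ for the final $Q$, whose trace is at most $n$. This bounds the list. The rest of (a), and (b), follow from the construction.

Each update increases $\|Q\|_F^2$ by $2\phi Q\phi^T+|\phi|^4\le3n/r$. Therefore $\|\Phi\|_2^2=\|Q\|_2\le n\sqrt{3/r}\le\eta^2n/k$. □

The next lemma says that on deflated vectors, the signal acts no more strongly than the noise.

**Lemma 4.** *Let $\Phi$ have rows $\phi_t$ of length at most 1, with $\|\Phi\|_2^2\le\eta^2n/k$. Under A1, the paths $y_i(t)=\sum_{s\le t}A_{is}\phi_s$ satisfy*

$$\sum_iV(y_i)\le3\sqrt h\,\eta n.$$

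*The same holds after any columns of $A$ are set to zero.*

*Proof.* Let $\psi_t$ be the concatenation of the vectors $\mathbf 1[t\in I]\phi_t$ over all dyadic $I$. Then $|\psi_t|\le\sqrt h$ and $V(y_i)=|\sum_tA_{it}\psi_t|$. By (4), the noise contributes at most $2\sqrt h\,\eta n$ to the sum over $i$.

The columns of $B$ sum to 1, so the signal contributes at most

$$\sum_l\Big|\sum_tC_{lt}\psi_t\Big|\le\sqrt h\,\|\Phi\|_2\sum_l|C_{l,\cdot}|\le\sqrt h\,\|\Phi\|_2\sqrt k\,\|C\|_F\le\sqrt h\,\eta n.$$

Setting columns of $N$ and $C$ to zero preserves every bound used. □

**Lemma 5 (Paths).** *(a) For paths $g,y$, we have $\sum_t\langle g(t),y(t)-y(t-1)\rangle\le2V(g)V(y)$.*

*(b) Let $z$ be a path and let $b_I\ge|\Delta_Iz|$. Let $\Gamma(0)>0$ and $\Gamma(t)^2=\Gamma(0)^2+\sum_{I\subseteq(0,t]}b_I^2$, the sum being over dyadic intervals. Then $V(z/\Gamma)^2\le6h^2\rho$, where $\rho=\ln(\Gamma(n)/\Gamma(0))$.*

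*Proof.* (a) Expand $g(t)$ into its increments at times $s\le t$. The terms with $s=t$ total at most $V(g)V(y)$. A pair $s<t$ lies in the left and right halves $I_-,I_+$ of exactly one dyadic interval $I$. So the other terms total $\sum_I\langle\Delta_{I_-}g,\Delta_{I_+}y\rangle\le V(g)V(y)$.

(b) For $I=(s,t]$,

$$\Delta_I(z/\Gamma)=\frac{\Delta_Iz}{\Gamma(t)}-\frac{z(s)}{\Gamma(s)}\Big(1-\frac{\Gamma(s)}{\Gamma(t)}\Big).$$

Group the intervals by right endpoint. The squared lengths of the first terms then sum to at most $\sum_t(1-\Gamma(t-1)^2/\Gamma(t)^2)\le2\rho$.

Since $|z(s)|\le\sqrt h\,\Gamma(s)$, the second term has squared length at most $h\ln(\Gamma(t)/\Gamma(s))$. These bounds sum to $h\rho$ for each interval length. Hence $V(z/\Gamma)^2\le4\rho+2h^2\rho\le6h^2\rho$. □

### A.2. The sketches are accurate

Call $G$ *faithful* to a family of vectors if $|x|/2\le|xG|\le2|x|$ for every $x$ in the span of any $r$ members. On a fixed subspace of dimension at most $r$, this fails with probability $e^{-\Omega(L)}$, by the standard bounds on the singular values of a Gaussian matrix. A union bound shows that $G$ is faithful to a fixed family of at most $3nd$ vectors except with probability $1/(1000h)$.

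In each layer we use three families:

- For $G_1$: the rows of the input $X$.
- For $G_2$: the rows of the pruned $X$, and the sums $\sum_{s\in I}A_{is}X_s$ for all $i$ and dyadic $I$.
- For $G_3$: the rows $O_t$, and the increments $\Delta_Ig_i$ for all $i$ and dyadic $I$.

Order the $3h$ Gaussian matrices by layer and then by index. Each family is determined by the data and the earlier matrices. So all the matrices are faithful with probability at least $0.997$, and we assume this from now on.

The list kept by DEFLATE($G$) does depend on $G$. This is harmless, because it consists of fewer than $r$ members of the family, and faithfulness covers every such choice.

### A.3. One layer

**Lemma 6.** *Suppose the input $X$ of layer $j$ has $\|X\|_F\le\mu$. Then:*

*(a) The layer drops at most $\delta n$ records.*

*(b) $\bar D=O(h^{7/2}\eta^2n/w)$.*

*(c) $\|X'\|_F\le\mu/2$.*

*(d) The rows of $X'-(I-R_j)E_jX$ lie in the span of the layer's two lists.*

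*Proof.* (a) A row dropped in this layer has $|X_t|>m$. There are at most $\mu^2/m^2=\delta n$ such rows.

(b) Each remaining row has $|X_t|\le4m$. Lemma 3 and faithfulness give $|\tilde X_tG_2|\le8m$ and $|\tilde X_t|\le16m$. By Lemma 3(b,c), the matrix $\tilde XG_2/(8m)$ satisfies the hypothesis of Lemma 4. Thus $\sum_iV(z_iG_2)\le24\sqrt h\,\eta mn$, and

$$\omega\bar D\le49\sqrt h\,\eta mn.\tag{5}$$

Substituting $\omega$ and $\delta$ proves (b).

(c) Each $\Delta_Iz_i$ is a member of the second family minus a combination of the list. Hence $|\Delta_Iz_i|\le2|\Delta_Iz_iG_2|$, and Lemma 5(b) applies with $\Gamma=\omega D_i$. By (5), $\rho\le\ln(49\sqrt h\,d)\le2h$. So $V(g_i)\le4\omega h^{3/2}$, and faithfulness gives $V(g_iG_3)\le8\omega h^{3/2}$.

Now let $\phi_t$ and $a_t=|\tilde O_tG_3|$ come from DEFLATE($G_3$), and put $y_i(t)=\sum_{s\le t}A_{is}\phi_s$. By Lemmas 3, 5(a) and 4,

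$$\sum_ta_t=\sum_i\sum_t\langle g_i(t)G_3,A_{it}\phi_t\rangle\le2\sum_iV(g_iG_3)V(y_i)\le48\,\omega h^2\eta n\le\frac{m\delta n}{2000}.$$

Row $t$ of $(\Lambda-I)\tilde X+\tilde O$ has length at most $16a_t+2a_t$. Apply Lemma 2(a) to each column of this matrix, and use $\lambda_t\ge a_t/m$:

$$\|X'\|_F^2\le\sum_t\frac{324a_t^2}{\lambda_t}\le324\,m\sum_ta_t\le\frac{m^2\delta n}4=\frac{\mu^2}4.$$

(d) The rows $O_t$ form the matrix $U\tilde X$, and

$$(I-R_j)\tilde X=R_j\big((\Lambda-I)\tilde X+U\tilde X\big).$$

The matrices $E_jX-\tilde X$ and $U\tilde X-\tilde O$ have their rows in the span of the lists. Left multiplication preserves this property. □

### A.4. Composing the layers

Since $\|I\|_F=\sqrt n$, Lemma 6 applies to every layer by induction. At most $h\delta n=wn/4$ records are dropped. By parts (c) and (d), $F$ is within Frobenius distance $2^{-h}\sqrt n$ of a matrix of rank at most $2hr$.

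Let $\Pi$ be the orthogonal projector onto the column space of $Y=FG_0$, so that $\hat A=AE\Pi$. We use Theorem 10.5 of Halko et al. (2011). If $G_0$ is standard Gaussian, independent of $F$, with $a+b\le n$ columns and $a,b\ge2$, then

$$\mathbb E\|(I-\Pi)F\|_F\le\Big(1+\frac a{b-1}\Big)^{1/2}\min_{\mathrm{rank}\,F'\le a}\|F-F'\|_F.$$

Take $a=2hr$ and $b=a+1$. By Markov's inequality, $\|(I-\Pi)F\|_2\le150\cdot2^{-h}\sqrt n$ with probability at least $0.99$.

Now let $s\in[-1,1]^d$, and put $v_0=A^Ts$ and $v_j=E_jv_0$. Layer $j$ maps $v_{j-1}$ to $(I-R_j)E_jv_{j-1}=v_j-R_jv_j$. Lemma 2(c), applied to $AE_j$, and Lemma 6(b) give $|R_jv_j|=O(h^{7/4}\eta\sqrt{n/w})$. All the maps $(I-R_j)E_j$ are contractions, so

$$|Fv_0-v_h|=O\big(h^{11/4}\eta\sqrt{n/w}\big).$$

Also $|v_0|\le\|v_0\|_1\le\|A\|_{\infty\to1}\le2n$, so $|(I-\Pi)Fv_0|\le150\eta\sqrt n$. Therefore

$$|(AE-\hat A)^Ts|=|(I-\Pi)v_h|=O\big(h^3\eta\sqrt{n/w}\big).$$

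This holds for every $s\in[-1,1]^d$, and Theorem 2 follows by duality. □

## B. Proofs of Theorem 1 and Corollary 1

For a matrix $M$, define

$$\Psi(M)=\max_{\|x\|_\infty\le1}\big(\|Mx\|_1-\varepsilon|x|^2\big).$$

**Lemma 7.** *(a) $\Psi(M)=\max_{\|s\|_\infty\le1}\sum_tf(\langle s,M_{\cdot,t}\rangle)$, for a non-negative 1-Lipschitz function $f$ with $f(0)=0$.*

*(b) $\Psi(M)\le\Psi^*(M)\le\Psi(2M)$.*

*(c) If $M$ has columns indexed by $J$ and $\Psi(M)\le a\varepsilon q$, then $\|Mx\|_1\le(a+1)\varepsilon$ for all $x\in\mathcal W$.*

*Proof.* For (a), exchange the two maxima and take $f(y)=\max_{|x|\le1}(xy-\varepsilon x^2)$. The first inequality in (b) follows by using one-dimensional vectors. For the second, fix the lengths $|x_t|$ and apply (4) to $M\,\mathrm{diag}(|x_t|)$. For (c), test $\Psi$ at $qx$, which has entries in $[0,1]$ and satisfies $|qx|^2\le q$. □

Condition on the conclusion of Theorem 2, and let $M=(\hat A-BC)E$. For $x\in[-1,1]^n$ and $c_0$ large enough,

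$$\|Mx\|_1\le\eta n+O\big(h^3\eta\sqrt{n/w}\big)|x|\le\tfrac12\varepsilon wn+\varepsilon\sqrt{wn}\,|x|.$$

Hence $\Psi(M)\le\varepsilon wn$ and $\|M\|_{\infty\to1}\le2n$.

**Sampling records.** The rank of $M$ is at most $\ell+k\le2\ell$. An Auerbach basis of its column space, together with Hahn–Banach, gives at most $2\ell$ vectors $s_a\in[-1,1]^d$ such that $\|v\|_1\le\sum_a|\langle s_a,v\rangle|$ on that space. Thus

$$\sum_t\|M_{\cdot,t}\|_1\le2\ell\,\|M\|_{\infty\to1}\le4\ell n.$$

Call $t$ *good* if Step 3 would retain it. A record which is not dropped but fails the length test has $\|M_{\cdot,t}\|_1>16\ell/w$, so there are at most $wn/4$ such records. Every basis vector therefore has at least $wn/2$ good nearly pure records.

Consider the functions $t\mapsto\mathbf 1[t\text{ good}]\langle s,M_{\cdot,t}\rangle$ for $s\in[-1,1]^d$. They are bounded by $2+16\ell/w$ and lie in a space of dimension at most $2\ell$. So they have an $(\varepsilon w/4)$-net in the supremum norm of size $\exp(O(\ell\log(\ell/\varepsilon w)))$. Apply Hoeffding's inequality on this net and use Lemma 7(a). For $n'=\mathrm{poly}(\ell/\varepsilon w)$, with probability at least $0.99$,

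$$\Psi(H-BC_{\cdot,J})\le2\varepsilon wn'=8\varepsilon q,\tag{6}$$

and $J$ contains at least $q\ge1$ nearly pure records for each basis vector.

By Lemma 7(c), each point of $H\mathcal W$ is within $9\varepsilon$ of $K$. Averaging the nearly pure records for $l$ gives a point of $H\mathcal W$ within $10\varepsilon$ of $B_{\cdot,l}$. Since $H\mathcal W$ is convex and contains the origin,

$$\mathrm{dist}(H\mathcal W,K)\le10\varepsilon.\tag{7}$$

**Sampling features.** Obtain $B'$ from $B$ by setting row $i$ to zero whenever $\max_lB_{il}>(k/\varepsilon)\|H_{i,\cdot}\|_1$. The corresponding rows of $H$ have total $l_1$ mass at most $\varepsilon$. So, for $\|x\|_\infty\le1$ and any $y$,

$$\|Hx-B'y\|_1\le\|Hx-By\|_1+\varepsilon.\tag{8}$$

Let $v=Hx-B'y$ with $\|x\|_\infty\le1$ and $\|y\|_\infty\le n'$. Then $v_i=0$ when $p_i=0$, and otherwise

$$|v_i|/p_i\le(1+n'k^2/\varepsilon)\,n'(1+16\ell/w).$$

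The same quantity bounds the Lipschitz constant of $v_i/p_i$ as a function of $(x,y)$ in the supremum norm. The pair $(x,y)$ has at most $n'+k$ coordinates. Hoeffding's inequality and a net show that, for $d'=\mathrm{poly}(kh/\eta)$, with probability at least $0.99$ all such $v$ satisfy

$$\big|\,\|\Theta v\|_1-\|v\|_1\big|\le\varepsilon.\tag{9}$$

**The program is feasible.** Take $P=\Theta B'C_{\cdot,J}$. By (7), choose $W_{\cdot,t}\in\mathcal W$ with $\|HW_{\cdot,t}-BC_{\cdot,t}\|_1\le10\varepsilon$. Then (8) and (9) give $\|P_{\cdot,t}-\Theta HW_{\cdot,t}\|_1\le12\varepsilon$. Together with (6) and Lemma 7(b), they also give

$$\Psi^*\big(\tfrac12(\Theta H-P)\big)\le\Psi(\Theta H-P)\le8\varepsilon q+2\varepsilon\le10\varepsilon q.$$

Both constraints in (2) thus hold with slack at least $\varepsilon$. Since $\Psi^*$ is the value of a semidefinite program, the ellipsoid method finds a solution in time $\mathrm{poly}(kh/\eta)$.

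**Every solution is accurate.** The returned points lie in $H\mathcal W$, so their hull lies within $10\varepsilon$ of $K$.

Conversely, let $x\in\mathcal W$. Lemma 7(b,c) gives $\|(\Theta H-P)x\|_1\le24\varepsilon$, and the first constraint gives $\|(P-\Theta HW)x\|_1\le13\varepsilon$. By (9),

$$\|Hx-HWx\|_1\le38\varepsilon.$$

The point $HWx$ lies in the returned hull. By (7), every point of $K$ is within $48\varepsilon$ of that hull.

The failure probabilities total less than $0.1$. Since $\varepsilon\le1$, both $1/w$ and $1/\varepsilon$ are at most $1/\eta$. The time and memory bounds now follow from Remark 2 and the sizes of $Z$, $H$ and (2). This proves Theorem 1. □

**Proof of Corollary 1.** We use the "loner" test of Arora et al. (2012). Regard the origin as one of the $k+1$ vertices of $K$. It is at distance $1\ge\alpha$ from the hull of the others. A convex combination which gives total weight $\tau$ to the vertices other than $v$ is at distance between $\alpha\tau$ and $2\tau$ from $v$.

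Put $\varepsilon_0=50\varepsilon$, and represent each output point, up to error $\varepsilon_0$, as a convex combination of vertices. Each vertex $v$ is within $\varepsilon_0$ of the output hull. So some output point has weight at most $2\varepsilon_0/\alpha$ off $v$, and it lies within $\varepsilon_1=5\varepsilon_0/\alpha$ of $v$. Call it the *representative* of $v$.

Call an output point $p$ *isolated* if it is farther than $2\varepsilon_1$ from the hull of the output points at distance more than $10\varepsilon_1/\alpha$ from $p$. This can be tested by linear programming.

If $p$ is farther than $11\varepsilon_1/\alpha$ from every vertex, that hull contains all the representatives, so $p$ is not isolated. If $p$ represents $v$, each point generating that hull has weight more than $4\varepsilon_1/\alpha$ off $v$. The hull is then farther than $4\varepsilon_1-2\varepsilon_1$ from $p$, so $p$ is isolated.

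When $11\varepsilon_1/\alpha<\alpha/4$, joining isolated points at distance less than $\alpha/2$ therefore gives exactly one group per vertex. Discard the group nearest the origin and return one point from each other group. □

## C. Proof of Theorem 3

Price & Xun (2024) hide a common vector in Gaussian blocks to prove a bound for mergeable summaries. Our blocks are read in sequence, so we must also limit how much each block amplifies what is already known. Notation is local to this section, and $o(1)$ refers to $T\to\infty$.

**The instance.** Let $m=\lfloor d/T\rfloor$, $n=Tm$, $\tau=1/T$ and $\kappa=2\sqrt{\ln T}$. Take independent standard Gaussian vectors $y_1,g_1,\dots,g_T\in\mathbb R^d$, and put

$$y_{b+1}=\sqrt{1-\tau^2}\,y_b+\tau g_b,\qquad u=y_{T+1}.$$

For each $b\le T$, independently draw a standard Gaussian vector $\gamma_b\in\mathbb R^m$ and a standard Gaussian $d\times m$ matrix $G_b$. Clip the entries of $\gamma_b$ to $[-1,1]$ to obtain $\xi_b$. Let $\theta_b=\xi_b/|\xi_b|$ and

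$$H_b=y_b\theta_b^T+G_b(I-\theta_b\theta_b^T).$$

Then $H_b$ is standard Gaussian and independent of $\gamma_b$, and $H_b\theta_b=y_b$. Let $\nu^2=\mathbb E|\xi_b|^2$, which lies in $[m/2,m]$. The $b$-th block of $m$ records is

$$\frac1d\mathbf 1\mathbf 1^T+\frac{\nu}{\kappa d}H_b.$$

Obtain $\bar u$ by clipping the entries of $u$ to $[-\kappa/2,\kappa/2]$ and subtracting their mean. The basis vectors are the probability vectors $B_\pm=(\mathbf 1\pm\bar u/\kappa)/d$. Record $t$ of block $b$ has coefficients $(1\pm\xi_{b,t})/2$. Each of the values $\xi_{b,t}=\pm1$ has probability above $0.15$, so A2 holds with probability $1-o(1)$.

**The noise.** Block $b$ of $\kappa dN$ equals

$$\nu G_b(I-\theta_b\theta_b^T)+\nu(y_b-\bar u)\theta_b^T+(\nu-|\xi_b|)\,\bar u\,\theta_b^T.$$

We bound the expected $\infty\to1$ norm of each term, taken over all blocks together.

- The first is $\nu[G_1\cdots G_T]$ times a projector. It contributes at most $\nu\sqrt{dn}\cdot2\sqrt d\le2dn/\sqrt T$.
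- Each coordinate of $y_b-u$ has variance at most $2/T$, and $\mathbb E\|u-\bar u\|_1\le de^{-\kappa^2/8}+\sqrt d\le2d/\sqrt T$. So the second contributes at most $\sum_bm\,\mathbb E\|y_b-\bar u\|_1=O(dn/\sqrt T)$.
- We have $\mathbb E\big|\nu-|\xi_b|\big|\le\sqrt m/\nu\le2$ and $\mathbb E\|\bar u\|_1\le d$. By independence, the third contributes at most $2Td\sqrt m\le2dn/\sqrt T$.

Thus $\mathbb E\|N\|_{\infty\to1}=O(n/(\kappa\sqrt T))$. Markov's inequality proves the first assertion.

**Growth of information.** We use the inequality of Talagrand (1996): the squared 2-Wasserstein distance from a law to the standard Gaussian is at most twice its relative entropy. Applied to conditional laws, it has the following consequence. If $g$ is standard Gaussian and $Z$ is any random variable, then using fresh randomness one can construct a standard Gaussian $g'$, independent of $Z$, with

$$\mathbb E|g-g'|^2\le2I(g;Z).\tag{10}$$

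Fix the algorithm's random bits and suppose it has $s$ bits of memory. Let $M_b$ be its state after block $b$, and put $I_b=I(y_b;M_{b-1})$, so that $I_1=0$. We claim that

$$I_{b+1}=O\big(T^2(TI_b+s/m+1)\big).\tag{11}$$

Omit the index $b$ from $H,\gamma,\xi,\theta,y$. The state $M_b$ is a function of $(M_{b-1},H)$, and $\gamma$ is independent of $H$. Hence

$$I(\gamma;M_b,H)\le I(\gamma;M_{b-1}\mid H)\le I(\gamma,H;M_{b-1})\le I_b.$$

The last step holds because $(\gamma,H)$ is generated from $y$ and fresh randomness. Also $I(H;M_b)\le s$.

Apply (10) twice, with separate fresh randomness. We obtain $H'$ independent of $M_b$, and $\gamma'$ independent of $(M_b,H,H')$, such that

$$\mathbb E\|H-H'\|_F^2\le2s,\qquad\mathbb E|\gamma-\gamma'|^2\le2I_b.$$

Define $\theta'$ from $\gamma'$ as before. Then $y'=H'\theta'$ is standard Gaussian and independent of $M_b$, and

$$y-y'=H(\theta-\theta')+(H-H')\theta'.$$

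By symmetry $\mathbb E\,\theta'\theta'^T=I/m$, so the second term has mean square at most $2s/m$.

For the first term, use $|\theta-\theta'|\le2|\gamma-\gamma'|/|\xi|$. On the event that $\|H\|_2\le3\sqrt d$ and $|\xi|^2\ge m/4$, its squared length is at most $144(d/m)|\gamma-\gamma'|^2$. The complementary event has probability $e^{-\Omega(m)}$, and by Cauchy–Schwarz it contributes $O(d)e^{-\Omega(m)}=O(1)$. So

$$\mathbb E|y-y'|^2=O(TI_b+s/m+1).$$

Given $M_b$, the vector $\sqrt{1-\tau^2}\,y'+\tau g_b$ is standard Gaussian. Joint convexity of relative entropy gives $I_{b+1}\le\mathbb E|y-y'|^2/(2\tau^2)$, which proves (11).

Iterating (11), with $T$ large, $s\le d^2/T^{5T}$ and $d\ge T^{5T}$, we get

$$I(u;M_T)\le T^{4T}(s/m+1)=o(d).$$

**The algorithm fails.** Write $K(u)$ for the true polytope, and note that $\eta\sqrt T/(20c_1)=1/(10\kappa)$. Suppose the output is within $1/(10\kappa)$ of $K(u)$ with probability at least $0.1$.

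By (10), there is a standard Gaussian $u'$, independent of the output, with $\mathbb E|u-u'|^2=o(d)$. Clipping and centering are Euclidean contractions, so

$$\mathrm{dist}(K(u),K(u'))\le\frac{|u-u'|}{\kappa\sqrt d}.$$

The output is therefore within $1/(5\kappa)$ of $K(u')$ with probability at least $0.05$. Let $u''$ be a further independent copy. Conditioning on the output and applying Jensen's inequality, we find that $\mathrm{dist}(K(u'),K(u''))\le0.4/\kappa$ with probability at least $0.05^2$.

On the other hand, let $\sigma=\mathrm{sign}(u')$. With probability $1-o(1)$,

$$\langle\sigma,B_+(u')\rangle=\frac{\sqrt{2/\pi}-o(1)}\kappa,\qquad\langle\sigma,B_\pm(u'')\rangle=\frac{o(1)}\kappa.$$

The two polytopes are then at distance at least $0.7/\kappa$. This is a contradiction for large $T$. □
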